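# On the Approximability of Fair Urban Air Mobility Delay Assignment at a Single Bottleneck Point

Claude

*Autonomous unpublished manuscript*

Sun, Deng, Wei, and Xie introduced FairUAM, a two-stage model for fair and risk-averse Urban Air Mobility (UAM), and proved that its delay assignment stage is NP-hard on networks with many bottleneck points. We show that fairness makes this stage hard to approximate at a single bottleneck point, and we give a nearly matching algorithm. Let $n$ be the number of aircraft, $\mathcal L$ the set of service providers, and $\lambda$ the weight of the efficiency term. For every $\varepsilon>0$, approximation within $(\log n)^{1-\varepsilon}$ is NP-hard. The hard instances have one bottleneck point, unit capacities, unit delay costs, zero fixed costs, unequal fleets, and $\lambda\le 1/|\mathcal L|$. The bound rises to $\Omega(\log n/(\log\log n)^3)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O((\log\log m)^3)})$. Conversely, with one bottleneck point and ground delay no more expensive than airborne delay, we give a deterministic $O(\log 2\kappa)$-approximation, where $\kappa=\min\{|\mathcal L|,1/\lambda\}\le n$. It respects all capacities and delay limits. The exponent of the logarithm in this guarantee is optimal unless $\mathrm P=\mathrm{NP}$.

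*Key words:* Urban Air Mobility, Fairness, Delay Assignment, Hardness of Approximation, Linear Programming Rounding

## 1 Introduction

Urban Air Mobility (UAM) is expected to place the fleets of several companies in the same low-altitude airspace. When too many aircraft reach a busy point together, some must wait, and a traffic manager has to decide which companies bear the delay. The FairUAM model of Sun et al. (2025) makes this decision in its second stage, once aircraft have been allocated and demand and capacity are known. Its objective weighs efficiency against the largest average cost of a service provider.

Sun et al. (2025) prove that this stage is NP-hard by a reduction from job-shop scheduling. Their argument uses many bottleneck points and a single provider, so the fairness term plays no role in it. It also leaves open how close to optimal an efficient algorithm can come.

In this paper, we study both issues at a single bottleneck point. Without fairness, this case is a transportation problem. With fairness, we show that its best worst-case approximation ratio is logarithmic, up to lower-order factors.

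### 1.1 Literature Review

The closest work is Sun et al. (2025). Their Proposition 1 shows that aircraft allocation is NP-hard, and their Proposition 2, which we strengthen, shows the same for delay assignment. Job-shop reductions for air traffic flow management go back to Bertsimas and Stock Patterson (1998). Yu et al. (2004) proved strong NP-hardness of the two-machine flow shop with unit operations and time lags, and Brucker et al. (2004) treated related shop problems. These constructions all need at least two capacitated resources.

For a single resource, the deterministic ground-holding problem is a network flow problem (Terrab and Odoni 1993). Equity in slot allocation has been studied through allocation rules and integer programs (Vossen and Ball 2006, Barnhart et al. 2012). Min-max objectives over clients also appear in fair repetitive scheduling, where each client has one job on each of several separate days (Hermelin et al. 2025, Koren et al. 2026).

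For general min-max problems, minimizing the sum of the objectives gives a ratio equal to their number (Aissi et al. 2009). Kasperski and Zieliński (2009) proved nearly logarithmic lower bounds for min-max assignment and other network problems, assuming that NP has no quasi-polynomial algorithms. Their reductions may choose the graph and the cost vectors freely. Here, an aircraft can use any later slot, its cost is its waiting time, and this cost enters only one provider's objective. We know of no earlier superconstant lower bound, and no earlier logarithmic approximation, for this problem.

Our proofs use several known ideas.

- The reduction starts from label cover (Raz 1998, Moshkovitz and Raz 2010, Dinur and Steurer 2014). It uses the disjoint-list form of soundness developed for set cover (Feige 1998, Moshkovitz 2015).
- Nested time intervals were used for scheduling lower bounds by Chuzhoy and Naor (2006). Chen et al. (2025) relate budgeted interval covering to tree covering when there are logarithmically many budget classes.
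- The algorithm follows the covering view of deadlines of Bansal and Pruhs (2014). It also uses cost pruning (Lenstra et al. 1990), rounding with alterations (Srinivasan 2001), and conditional expectations (Raghavan 1988).

The new ingredients are a tree gadget that turns provider budgets into short label lists and amplifies their conflicts, and a repair step whose cost does not grow with the number of capacity constraints.

### 1.2 Summary of Main Contributions

Let $\kappa=\min\{|\mathcal L|,1/\lambda\}$, with $1/0=\infty$. Our results are as follows.

i. At one bottleneck point, delay assignment is NP-hard to approximate within $(\log n)^{1-\varepsilon}$. This holds with unit capacities, unit delay costs, zero fixed costs, and $\lambda\le1/|\mathcal L|$, where the providers and their fleet sizes are part of the input. Under a slightly stronger complexity assumption, the bound is $\Omega(\log n/(\log\log n)^3)$ (Theorem 1).

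ii. At one bottleneck point, if ground delay costs no more than airborne delay, there is a deterministic $O(\log2\kappa)$-approximation for arbitrary capacities, delay limits, fixed costs, and $\lambda$ (Theorem 2). Minimizing the sum of the providers' costs guarantees only the ratio $\kappa$.

iii. We also record three simpler boundary results (Proposition 3). One of them concerns the single-provider setting of Sun et al. (2025). There, with zero fixed costs, two bottleneck points already make approximation within $n^{1-\varepsilon}$ NP-hard.

**Notation.** We write $[q]=\{1,\dots,q\}$ and use $\log$ for the base-2 logarithm. For a vector $\boldsymbol y$ and a set $X$, we let $y(X)=\sum_{v\in X}y_v$. Symbols introduced in a proof are local to it. The hardness statements apply even if the ratio is required only for large $n$.

**Organization.** Section 2 states the model. Section 3 gives the complexity results, which are proved in Appendix A. Section 4 develops the algorithm, and Section 5 concludes.

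## 2 Model Formulation

### 2.1 The Second-stage Model Formulation

Fix a first-stage decision and a scenario. Provider $\ell\in\mathcal L$ owns a nonempty fleet $\mathcal I_\ell$, and $n=\sum_\ell|\mathcal I_\ell|$. Let $\mathcal A$ be the set of aircraft assigned to routes. The relocation, assignment, and penalty costs of provider $\ell$ are now determined. We denote their sum divided by $|\mathcal I_\ell|$ by $b_\ell\ge0$ and call it the *fixed cost*.

Aircraft $i\in\mathcal A$ visits the bottleneck points $\mathcal K_i\subseteq\mathcal K$ in an order $\preceq_i$. Without delay, it reaches point $k$ at the integer *nominal time* $\tau_{ik}\ge1$. It receives a ground delay $g_i$ at unit cost $\alpha_i$ and airborne delays $a_{ik}$ at unit cost $\beta_i$. For $\lambda\in[0,1]$, problem (2) of Sun et al. (2025), written with passing times in place of indicator variables, is

$$
\begin{aligned}
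Q^*=\min\quad &Q:=\lambda\sum_{\ell\in\mathcal L}F_\ell+(1-\lambda)\max_{\ell\in\mathcal L}F_\ell\\
\text{s.t.}\quad &F_\ell=b_\ell+\frac1{|\mathcal I_\ell|}\sum_{i\in\mathcal I_\ell\cap\mathcal A}\Big(\alpha_ig_i+\beta_i\sum_{k\in\mathcal K_i}a_{ik}\Big),&&\forall\ell\in\mathcal L,\\
&\sigma_{ik}=\tau_{ik}+g_i+\sum_{k'\preceq_ik}a_{ik'}\le T,&&\forall i\in\mathcal A,\ k\in\mathcal K_i,\\
&|\{i:\sigma_{ik}=t\}|\le C^k_t,&&\forall k\in\mathcal K,\ t\in[T],\\
&g_i+\sum_ka_{ik}\le\bar L,\quad\sum_ka_{ik}\le\bar R_i,\quad g_i,a_{ik}\in\mathbb Z_+,&&\forall i\in\mathcal A.
\end{aligned}\tag{1}
$$

Costs are nonnegative rationals, and capacities and limits are nonnegative integers. A capacity is listed for every time slot, so $T$ is at most the input length.

Every nonnegative vector $(F_\ell)$ satisfies

$$
\max_\ell F_\ell\le Q\le\sum_\ell F_\ell\le\kappa Q.\tag{2}
$$

The last inequality combines $\sum_\ell F_\ell\le|\mathcal L|\max_\ell F_\ell$ with $\lambda\sum_\ell F_\ell\le Q$.

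### 2.2 A Single Bottleneck Point

Suppose that $|\mathcal K|=1$ and $\alpha_i\le\beta_i$ for all $i$. We drop the index $k$, and we remove from $\mathcal A$ any aircraft that avoids the bottleneck point, since it needs no delay. Replacing airborne delay by ground delay preserves feasibility and does not increase any cost.

Let $w_i=\alpha_i/|\mathcal I_\ell|$ for $i\in\mathcal I_\ell$, and let $\bar e_i=\min\{\tau_i+\bar L,T\}$. Problem (1) then asks for slots $\sigma_i\in\{\tau_i,\dots,\bar e_i\}$, with at most $C_t$ aircraft in slot $t$, where

$$
F_\ell=b_\ell+\sum_{i\in\mathcal I_\ell\cap\mathcal A}w_i(\sigma_i-\tau_i).
$$

We call such an instance *plain* if every aircraft belongs to $\mathcal A$ and

$$
C_t=1,\qquad\alpha_i=\beta_i=1,\qquad b_\ell=0,\qquad\bar L=\bar R_i=T=2n.
$$

In a plain instance, the delay limits impose no restriction, and $F_\ell$ is the average delay of provider $\ell$.

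## 3 Model Properties

In this section, we first state the main lower bound and the two steps of its reduction. We then examine the neighboring cases.

### 3.1 Computational Complexity at a Single Bottleneck Point

**THEOREM 1.** *Consider plain instances of problem (1) with $\lambda=0$, or with $\lambda$ chosen from $[0,1/|\mathcal L|]$ by any fixed polynomial-time rule.*

*(i) For every $\varepsilon>0$, it is NP-hard to approximate $Q^*$ within $(\log n)^{1-\varepsilon}$.*

*(ii) There is a constant $c>0$ such that no polynomial-time algorithm approximates $Q^*$ within $c\log n/(\log\log n)^3$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O((\log\log m)^3)})$.*

*Proof.* See Appendix A.3. □

The reduction goes from label cover to a covering problem on trees, and from there to delay assignment.

A *label cover instance* $G$ consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. Let $u_e\in U$ and $v_e\in V$ be the ends of $e$. A labeling $f:U\cup V\to\Sigma$ satisfies $e$ if $\pi_e(f(u_e))=f(v_e)$. The largest fraction of edges satisfied by a labeling is $\operatorname{val}(G)$.

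A *colored tree of height $D\ge1$* is a rooted tree of depth at most $D$ in which some nodes have a color. The nodes at depth $D$ are called *terminals*. The root is uncolored, all terminals are colored, and nodes of the same color have the same depth. For $0\le j<D$, let $\Delta_j$ be the larger of $1$ and the maximum number of children of a node at depth $j$.

A *cut* is a set of colored nodes that meets every path from the root to a terminal. Its *load* is the largest number of its nodes that share a color. The first step creates a gap in the minimum load.

**PROPOSITION 1.** *Let $G$ be a label cover instance, and let $z,k\ge2$ and $h\ge1$ be integers with $k^h>z$. Put*

$$
\Xi=h\big(\log|E|+kz\log z\log|\Sigma|\big).
$$

*In time $2^{O(\Xi)}$, one can construct a colored tree with $D\ge z$ and $D\log z+\sum_j\log\Delta_j=O(\Xi)$ such that:*

- *if $\operatorname{val}(G)=1$, some cut has load at most $1$; and*
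- *if $\operatorname{val}(G)\le1/(2k^2z^2)$, every cut has load greater than $z$.*

*Proof.* See Appendix A.1. □

The second step represents nodes by nested time windows and colors by providers. One excess aircraft creates a queue that cannot clear before the root's window ends. Choosing a node corresponds to letting its aircraft wait throughout its window.

**PROPOSITION 2.** *Given a colored tree and an integer $\gamma\ge1$, let $M=2\gamma\prod_{j=0}^{D-1}\big(2(\gamma+1)\Delta_j\big)$. In time polynomial in $M$, one can construct a plain instance with $M<n\le2M^3$ such that:*

- *if some cut has load at most $1$, some schedule has $\max_\ell F_\ell\le1/M$; and*
- *if every cut has load greater than $2\gamma$, every schedule has $\max_\ell F_\ell>\gamma/M$.*

*Proof.* See Appendix A.2. □

### 3.2 Boundary Cases

The next proposition shows that the fairness term is necessary in Theorem 1. It also shows that a logarithmic guarantee cannot extend to two bottleneck points unless $\mathrm P=\mathrm{NP}$. Part (iii) combines the theorem of Yu et al. (2004) with a stream of unit jobs, a standard device in flow-time lower bounds (Kellerer et al. 1999).

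**PROPOSITION 3.** *The following hold for problem (1).*

*(i) If $|\mathcal K|=1$, $\boldsymbol\alpha\le\boldsymbol\beta$, and either $\lambda=1$ or $|\mathcal L|=1$, it is solvable in polynomial time.*

*(ii) For every fixed rational $\lambda\in[0,1)$, it is strongly NP-hard with $|\mathcal K|=1$, unit delay costs, equal fleet sizes, and time-varying capacities.*

*(iii) For every $\varepsilon>0$, it is NP-hard to approximate within $n^{1-\varepsilon}$ with $|\mathcal K|=2$, $\lambda=1$, $|\mathcal L|=1$, one route, unit capacities, unit delay costs, and zero fixed cost.*

*Proof.* See Appendix A.4. □

## 4 A Rounding Lemma and A Solution Method

In this section, we prove a rounding lemma for forests and then apply it to a linear relaxation of problem (1). Throughout, we let

$$
B=4+3\lceil\log\kappa\rceil.
$$

### 4.1 Rounding on a Forest

A *vertical path* in a rooted forest runs from a node to one of its descendants, or consists of a single node.

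**LEMMA 1.** *Let the nodes of a rooted forest be partitioned into classes $\mathcal V_\ell$. Give each node $v$ a rational value $y_v\in[0,1]$ and a rational cost $c_v\ge0$. Put $S_\ell=\sum_{v\in\mathcal V_\ell}c_vy_v$ and $S=\sum_\ell S_\ell$. Suppose that rationals $\Gamma\ge0$ and $\kappa\ge1$ satisfy*

$$
c_v\le\Gamma\ \text{ whenever }y_v>0,\qquad S_\ell\le\Gamma\ \text{ for all }\ell,\qquad S\le\kappa\Gamma.
$$

*Then one can find, in deterministic polynomial time, a node set $X$ such that:*

*(a) $|X\cap P|\ge\lfloor y(P)\rfloor$ for every vertical path $P$;*

*(b) $c(X)\le4BS$; and*

*(c) $c(X\cap\mathcal V_\ell)\le3B\Gamma$ for every $\ell$.*

*Proof.* If $S=0$, take $X=\{v:y_v>0\}$. Assume from now on that $S>0$, so $\Gamma>0$.

*Sampling and repair.* Include each node $v$ in a set $A$ independently with probability $\min\{1,By_v\}$. Call $v$ *light* if $y_v<1/B$. All other nodes belong to $A$.

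Let $Y(v)$ be the total value of the light nodes on the path from the root to $v$, including $v$. Associate with each light node $v$ the interval $(Y(v)-y_v,Y(v)]$. These intervals have length less than $1/4$ and are consecutive along any vertical path.

Choose $\theta$ uniformly from $[0,1/2)$, independently of $A$. A light node is a *checkpoint* if its interval contains a point of $\theta+\frac12\mathbb Z$. This happens with probability $2y_v$.

Suppose that a checkpoint $v$ has a checkpoint among its proper ancestors, and let $u$ be the nearest one. Let $Z(v)$ be the set of light nodes on the path from $u$ to $v$, excluding $u$. The intervals of $Z(v)\cup\{u\}$ cover two points at distance $1/2$, so $y(Z(v))\ge1/2-y_u>1/4$.

Let $A'$ consist of those checkpoints $v$ for which $Z(v)$ is defined and disjoint from $A$. Set $X=A\cup A'$. For every node $v$,

$$
\mathbb P[v\in A']\le2y_ve^{-B/4}\le y_v/\kappa.\tag{3}
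$$

*Coverage.* Let $P$ be a vertical path whose light nodes have total value $\mu$. Its other nodes all lie in $X$ and have value at most $1$. It therefore suffices to find $\lfloor\mu\rfloor$ light nodes in $X\cap P$, and we may assume $\mu\ge1$.

The path contains at least $\lfloor2\mu\rfloor$ checkpoints. For each of them except the topmost, $Z(v)$ is contained in $P$ and meets $X$. These sets are disjoint, and $\lfloor2\mu\rfloor-1\ge\lfloor\mu\rfloor$. Thus (a) holds for every outcome.

*Cost.* Define

$$
\Phi=\frac{c(A)}{BS}+\frac{\kappa\,c(A')}{S}+\frac1{\kappa3^B}\sum_\ell\Bigg(\prod_{v\in A\cap\mathcal V_\ell}\Big(1+\frac{c_v}\Gamma\Big)-1\Bigg).
$$

All three terms are nonnegative. The first has expectation at most $1$, and so does the second by (3). By independence and convexity, the $\ell$th summand in the third term has expectation at most

$$
e^{BS_\ell/\Gamma}-1\le(S_\ell/\Gamma)\,e^B.
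$$

Since $S\le\kappa\Gamma$, we obtain $\mathbb E[\Phi]\le3$.

Consider an outcome with $\Phi\le3$. Then $c(A)\le3BS$ and $c(A')\le3S/\kappa\le\min\{3S,3\Gamma\}$, which gives (b). Since $2^x\le1+x$ on $[0,1]$,

$$
2^{c(A\cap\mathcal V_\ell)/\Gamma}\le1+3\kappa3^B\le4\kappa3^B.
$$

Hence $c(X\cap\mathcal V_\ell)\le(5+\log\kappa+B\log3)\Gamma\le3B\Gamma$, where we used $\log\kappa\le(B-4)/3$ and $B\ge4$. This gives (c).

*Derandomization.* The residues of the numbers $Y(v)$ modulo $1/2$ divide $[0,1/2)$ into polynomially many intervals, inside each of which the checkpoints do not change. For fixed $\theta$, the function $\Phi$ is a linear combination of polynomially many products of independent factors. Its conditional expectations can therefore be computed exactly.

Try one $\theta$ from the interior of each interval and keep the one with the smallest expectation. Then decide membership in $A$ one node at a time, without increasing the conditional expectation. The resulting outcome has $\Phi\le3$. □

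### 4.2 An Approximation Algorithm

We use the setting of Section 2.2 and assume $\mathcal A\ne\emptyset$. Number the aircraft of $\mathcal A$ so that $\tau_1\le\tau_2\le\cdots$. The limits $\bar e_i$ are then nondecreasing as well.

**Linear Relaxation.** For $\zeta\ge0$, introduce a variable $x_{it}\ge0$ whenever $\tau_i\le t\le\bar e_i$ and $w_i(t-\tau_i)\le\zeta$. All other $x_{it}$ are zero. Consider

$$
\begin{aligned}
\min\quad&\lambda\sum_\ell(b_\ell+\mu_\ell)+(1-\lambda)\max_\ell(b_\ell+\mu_\ell)\\
\text{s.t.}\quad&\mu_\ell=\sum_{i\in\mathcal I_\ell\cap\mathcal A}\sum_tw_i(t-\tau_i)x_{it}\quad\forall\ell,\\
&\sum_tx_{it}=1\quad\forall i,\qquad\sum_ix_{it}\le C_t\quad\forall t.
\end{aligned}\tag{4}
$$

This is a linear program once the maximum is replaced by an auxiliary variable. For an optimal solution, write $\bar x_i(t)=\sum_{t'>t}x_{it'}$. Let $\widehat Q$ be the larger of $\zeta$ and the optimal value.

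**Time Blocks.** A *dyadic block* is a set $J=\{t_J,\dots,t_J+|J|-1\}$, where $|J|$ is a power of two that divides $t_J$. It is *admissible* for aircraft $i$ if $|J|\le t_J-\tau_i+1$. The maximal admissible blocks partition $\{\tau_i,\tau_i+1,\dots\}$. Let $J_i(t)$ be the one containing $t$.

For such a block $J$, put $\rho_i(J)=t_J+|J|-\tau_i$. The dyadic block of length $2|J|$ containing $J$ starts no earlier than $t_J-|J|$ and is not admissible. Thus $t_J-\tau_i+1<3|J|$. Together with the admissibility of $J$, this gives

$$
\rho_i(J)\le4|J|,\qquad\rho_i(J)\le2(t_J+1-\tau_i).\tag{5}
$$

A block admissible for $i$ is also admissible for $i-1$. Hence $J_i(t)\subseteq J_{i-1}(t)$ for $t\ge\tau_i$.

**The Forest.** Create a node $(i,J)$ for each maximal admissible block $J$ of aircraft $i$ with $t_J\le T$. For $i>1$, its parent is $(i-1,J_{i-1}(t_J))$. Its class is the provider of $i$, and its value and cost are

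$$
y_{(i,J)}=\bar x_i(t_J),\qquad c_{(i,J)}=w_i\rho_i(J).
$$

The forest has at most $nT$ nodes.

**Algorithm 1: Fair Delay Assignment**

1. For each $\zeta\in\{w_i(t-\tau_i):i\in\mathcal A,\ \tau_i\le t\le\bar e_i\}$ for which (4) is feasible:
   - Solve (4) and build the forest.
   - Apply Lemma 1 with $\Gamma=8\widehat Q$ to obtain $X$.
   - Let $e_i$ be the largest of $\tau_i$ and the numbers $\min\{t_J+|J|,\bar e_i\}$ with $(i,J)\in X$.
   - By bipartite matching, find a schedule with $\tau_i\le\sigma_i\le e_i$ for all $i$.
2. Return the best schedule found. If no relaxation was feasible, report infeasibility.

**THEOREM 2.** *Suppose that $|\mathcal K|=1$ and $\alpha_i\le\beta_i$ for all $i$. Algorithm 1 runs in deterministic polynomial time. It either correctly reports that problem (1) is infeasible, or returns a feasible solution with*

$$
Q\le57\big(4+3\lceil\log\kappa\rceil\big)\,Q^*.
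$$

*Proof.* Fix a value $\zeta$ for which (4) is feasible.

*The hypotheses of Lemma 1.* If $y_{(i,J)}>0$, then $x_{it}>0$ for some $t\ge t_J+1$. By (5), $c_{(i,J)}\le2\zeta\le\Gamma$.

Next, fix $i$ and $t$ with $\tau_i<t\le T$. The blocks of $i$ with $t_J<t$ have total length $\rho_i(J')$, where $J'$ is the last of them. Applying both parts of (5),

$$
\sum_{J:\,t_J<t}\rho_i(J)\le4\sum_{J:\,t_J<t}|J|=4\rho_i(J')\le8(t-\tau_i).
$$

Multiplying by $w_ix_{it}$ and summing gives $S_\ell\le8\mu_\ell$. Inequality (2), applied to the vector $(b_\ell+\mu_\ell)$, now gives $S_\ell\le\Gamma$ and $S\le\kappa\Gamma$.

*Feasibility.* For $1\le s\le t\le T$, define the integer

$$
N(s,t)=|\{i:s\le\tau_i\le t\}|-\sum_{t'=s}^tC_{t'}.
$$

The constraints of (4) imply $\sum_{i:\,s\le\tau_i\le t}\bar x_i(t)\ge N(s,t)$. Only aircraft with $\bar e_i>t$ contribute to this sum.

The indices with $s\le\tau_i\le t<\bar e_i$ are consecutive. Their nodes $(i,J_i(t))$ therefore form a vertical path $P$, possibly empty. Since $\bar x_i$ is nonincreasing, $y(P)\ge N(s,t)$. By Lemma 1(a), at least $N(s,t)$ of these nodes lie in $X$, and each corresponding aircraft has $e_i>t$. Consequently,

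$$
|\{i:s\le\tau_i,\ e_i\le t\}|\le\sum_{t'=s}^tC_{t'}.
$$

For any set of aircraft, split the union of their intervals $\{\tau_i,\dots,e_i\}$ into maximal intervals and add these inequalities. This gives Hall's condition, so the required matching exists. It respects the delay limits because $e_i\le\bar e_i$.

*Cost.* The cost $w_i(\sigma_i-\tau_i)$ is at most the total cost of the nodes of $i$ in $X$. Thus $F_\ell\le b_\ell+c(X\cap\mathcal V_\ell)$. By Lemma 1(b) and (c),

$$
\begin{aligned}
Q&\le\Big(\lambda\sum_\ell b_\ell+(1-\lambda)\max_\ell b_\ell\Big)+32B\lambda\sum_\ell\mu_\ell+24B\widehat Q\\
&\le(1+56B)\widehat Q\le57B\widehat Q.
\end{aligned}
$$

We have shown that every feasible relaxation yields a feasible schedule. Conversely, let $\boldsymbol\sigma^*$ be an optimal schedule and take $\zeta=\max_iw_i(\sigma_i^*-\tau_i)$. Then $\boldsymbol\sigma^*$ is feasible for (4), and $\zeta\le Q^*$ by (2). Hence $\widehat Q\le Q^*$ in this iteration. There are at most $nT$ iterations, each taking polynomial time. □

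Since $\kappa\le n$, Theorem 1 rules out a guarantee of $O((\log2\kappa)^{1-\varepsilon})$ in Theorem 2 unless $\mathrm P=\mathrm{NP}$.

The guarantee also passes to the risk-averse objective of FairUAM, the Conditional Value-at-Risk (CVaR) of the second-stage cost.

**COROLLARY 1.** *Under the assumptions of Theorem 2, fix a first-stage decision that is feasible in each of finitely many scenarios. Applying Algorithm 1 in every scenario gives a delay policy whose CVaR, at every risk level, is at most $57B$ times the smallest CVaR attainable with that first-stage decision.*

*Proof.* The bound holds in each scenario, and CVaR is monotone and positively homogeneous. □

## 5 Conclusion

In this paper, we strengthened the NP-hardness of FairUAM delay assignment to a nearly logarithmic inapproximability bound at one bottleneck point. When ground delay costs no more than airborne delay, we matched its exponent with a deterministic algorithm. The difficulty comes from fairness, since the same instances are easy without that term.

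Several questions remain. Even under the stronger assumption of Theorem 1(ii), a factor of order $(\log\log n)^3$ separates the two bounds. The lower bound uses many providers, unequal fleets, small $\lambda$, and zero fixed costs. We do not claim that Theorem 2 is tight for bounded $\kappa$, or for equal fleets with equal delay costs.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The construction has $h$ stages. In each stage, a cut of load at most $z$ leaves open a list of at most $z$ labels for every vertex of $U$. If $\operatorname{val}(G)$ is small, some $k$ of these lists conflict, and the number of open nodes sharing a history is multiplied by $k$. If $G$ is satisfiable, this number can be kept at one.

**Step 1: Stars.** For each $v\in V$, choose a prime $p$ between $\max\{k,\deg v\}$ and twice that number. Map $\mathbb Z_p$ as evenly as possible onto the edges at $v$ by a map $\psi_v$. Each edge has at most $2p/\deg v$ preimages. The *stars* at $v$ are the tuples

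$$
\big(\psi_v(a+bj)\big)_{j\in[k]},\qquad(a,b)\in\mathbb Z_p^2.
$$

There are at most $4k^2|E|^2$ stars in total. For uniform $(a,b)$, any two entries are independent, and each takes any given edge with probability at most $2/\deg v$.

*Claim. If $\operatorname{val}(G)\le1/(2k^2z^2)$, then for any lists $\Lambda_u\subseteq\Sigma$ of size at most $z$, there is a star $(e_1,\dots,e_k)$ whose sets $\pi_{e_j}(\Lambda_{u_{e_j}})$, $j\in[k]$, are pairwise disjoint.*

Say that two edges at the same vertex of $V$ *collide* if their projected lists intersect. Choose $v\in V$ with probability proportional to its degree, and then choose two independent uniform edges at $v$. Let $\delta$ be the probability that they collide.

Consider the following random labeling. Each $u\in U$ takes a uniform label from $\Lambda_u$. Independently, each $v\in V$ picks a uniform incident edge $e'$ and takes the image under $\pi_{e'}$ of a fresh uniform label from $\Lambda_{u_{e'}}$. An arbitrary label is used when a list is empty or an image is undefined.

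If an edge $e$ collides with the edge picked by $v_e$, it is satisfied with probability at least $1/z^2$. Thus $\delta\le z^2\operatorname{val}(G)$. For a random star at a vertex chosen in proportion to its degree, the expected number of colliding pairs of positions is at most

$$
\binom k2\cdot4\delta<2k^2z^2\cdot\frac1{2k^2z^2}=1.
$$

This proves the claim.

**Step 2: Lists.** Let $d=\lceil2(z+1)\ln|\Sigma|\rceil$. For each word $\omega$ over $\{0,\dots,z\}$ of length at most $d$, we define a list $\Lambda(\omega)$. The empty word has $\Lambda(\emptyset)=\Sigma$. For $|\omega|<d$, split $\Lambda(\omega)$ into $z+1$ parts whose sizes differ by at most one, allowing empty parts. Let $\Lambda(\omega a)$ be $\Lambda(\omega)$ with part $a$ removed.

While a list has at least $z+1$ elements, each step removes at least a fraction $1/(2(z+1))$ of it. Since $|\Sigma|e^{-d/(2(z+1))}\le1$, we obtain

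$$
|\Lambda(\omega)|\le z\qquad\text{whenever }|\omega|=d.\tag{6}
$$

A *conflict* is a tuple $\chi=((e_1,\omega_1),\dots,(e_k,\omega_k))$ such that $(e_1,\dots,e_k)$ is a star, all the words have length $d$, and the sets $\pi_{e_j}(\Lambda(\omega_j))$ are pairwise disjoint. There are at most $4k^2|E|^2(z+1)^{dk}$ conflicts.

**Step 3: The tree.** Some nodes are *hubs*. Each hub carries a *history*, which is a sequence of conflicts. The root is a hub with the empty history. Below every hub whose history $H$ has length less than $h$, build the following nodes.

- The hub has an uncolored child $(u,\emptyset)$ for each $u\in U$.
- A node $(u,\omega)$ with $|\omega|<d$ has children $(u,\omega0),\dots,(u,\omega z)$. All these children receive the color $(H,u,\omega)$.
- A node $(u,\omega)$ with $|\omega|=d$ has one child for each conflict $\chi$ and position $j\in[k]$ with $u_{e_j}=u$ and $\omega_j=\omega$. This child is a hub with history $(H,\chi)$.

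Hubs with histories of length $h$ are the terminals, and each is colored by its history. All other hubs are uncolored. Distinct hubs with the same history have separate subtrees, but these subtrees share their colors.

For each conflict $\chi$, a nonterminal hub with history $H$ has exactly $k$ hubs with history $(H,\chi)$ below it, one for each position. Hence every history of length $j$ is carried by exactly $k^j$ hubs.

The height is $D=h(d+2)\ge z$, and a color determines the depth of its nodes. Within one stage, the numbers of children are bounded by $|E|$ at the hub, by $z+1$ on the next $d$ levels, and by $4k^3|E|^2(z+1)^{dk}$ on the last level. Since $d=O(z\log|\Sigma|)$, the stated bounds on size and time follow.

**Step 4: Completeness.** Let $f$ satisfy all edges. We construct $X$ from the top down and call a hub *live* if none of its proper ancestors is in $X$. In the stage below each live nonterminal hub, put $(u,\omega a)$ into $X$ exactly when

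$$
f(u)\in\Lambda(\omega)\setminus\Lambda(\omega a).
$$

Also put every live terminal into $X$. Then $X$ is a cut. The parts of a list are disjoint, so each live hub contributes at most one node of each color. It remains to show that each history has at most one live hub.

This is true for the empty history. Suppose it is true for $H$, and consider $(H,\chi)$. Any live hub with this history lies below the unique live hub with history $H$. The path from that hub to a node $(u,\omega)$ with $|\omega|=d$ avoids $X$ exactly when $f(u)\in\Lambda(\omega)$.

Let $v$ be the center of the star of $\chi$. If the hub for position $j$ is live, then

$$
f(v)=\pi_{e_j}(f(u_{e_j}))\in\pi_{e_j}(\Lambda(\omega_j)).
$$

These sets are pairwise disjoint, so at most one position is live. Thus $X$ has load at most $1$.

**Step 5: Soundness.** Suppose that $\operatorname{val}(G)\le1/(2k^2z^2)$ and that $X$ is a cut of load at most $z$. Call a history *clear* if no hub carrying it has a proper ancestor in $X$. The empty history is clear.

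Let $H$ be a clear history of length less than $h$. For each $u\in U$, we choose a word $\omega_u$ one letter at a time. Given the current prefix $\omega$, at most $z$ nodes of color $(H,u,\omega)$ lie in $X$, counted over all hubs with history $H$. There are $z+1$ letters. Hence, for some letter $a$, no copy of $(u,\omega a)$ with this color lies in $X$. Append that letter, and continue until the word has length $d$.

By (6), the lists $\Lambda(\omega_u)$ have size at most $z$. The claim gives a star for which

$$
\chi=\big((e_j,\omega_{u_{e_j}})\big)_{j\in[k]}
$$

is a conflict. Every path from a hub with history $H$ to a hub with history $(H,\chi)$ follows one of the chosen words and so avoids $X$. Therefore $(H,\chi)$ is clear.

After $h$ steps, we reach a clear history of length $h$. The cut $X$ must contain all $k^h$ terminals carrying it. They have the same color and $k^h>z$, a contradiction. □

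### A.2 Proof of Proposition 2

**Step 1: Windows.** Let $W_D=2\gamma$ and $W_j=2(\gamma+1)\Delta_jW_{j+1}$ for $j<D$, so that $W_0=M$. Each node at depth $j$ receives a *window* of $W_j$ consecutive slots. The root receives $[M]$.

For $j<D$, divide the second half of a window at depth $j$ into $\Delta_j$ *segments* of length $(\gamma+1)W_{j+1}$. Give each child its own segment, and let its window be the first $W_{j+1}$ slots of that segment. Segments of distinct nodes at the same depth are disjoint. Distinct windows have distinct first slots.

**Step 2: Aircraft and providers.** For each $t\in[M]$, create one aircraft with nominal time $t$, as follows.

| Slot $t$ | Aircraft type | Provider | Fleet size |
|---|---|---|---|
| First slot of the window of a colored node at depth $j$ | node | one provider for each color | $MW_j$ |
| Any other slot in a terminal's window | rigid | its own provider | $1$ |
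| Any remaining slot | relay | its own provider | $2M$ |

Add one extra rigid aircraft with nominal time $1$ and its own provider. There are at most $M$ nodes, so no prescribed fleet size is exceeded. Fill the fleets with padding aircraft, and give these the distinct nominal times $M+2,\dots,n$. The remaining data are those of a plain instance.

There are at most $M+1$ providers, each with at most $M^2$ aircraft. Hence $M<n\le2M^3$. The instance is feasible, since the aircraft can use slots $1,\dots,n$ in order of nominal time.

**Step 3: From a cut to a schedule.** Let $X$ be a cut of load at most $1$. Delete every node that has a proper ancestor in $X$. The windows of the remaining nodes are disjoint and contain all terminal windows. Call a slot *covered* if it lies in one of them.

The *holders* are the aircraft of the nodes of $X$ and the relay aircraft with uncovered nominal times. The root is uncolored, so the relay aircraft of slot $1$ is a holder. Let $1=s_1<\dots<s_r$ be the nominal times of the holders, and put $s_{r+1}=M+1$. Assign the $i$th holder to slot $s_{i+1}$ and every other aircraft to its nominal slot. In particular, the extra aircraft uses slot $1$. No slot is used twice.

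Consider a node of $X$ at depth $j$. The slot just after its window lies in its segment, and the only windows containing that slot belong to its proper ancestors. That slot is therefore an uncovered relay slot. The node's aircraft is delayed by exactly $W_j$.

Now consider a relay holder with nominal time $s$. Its delay is $1$ if $s+1$ equals $M+1$, is an uncovered relay slot, or is covered, since in the last case $s+1$ starts the window of a node of $X$. Otherwise, $s+1$ is uncovered and starts the window of a colored nonterminal node. Then $s+2$ lies in the first half of that window and in exactly the same windows as $s+1$. It is thus an uncovered relay slot, and the delay is $2$.

A color provider at depth $j$ has total delay at most $W_j$. A relay provider has total delay at most $2$, and a rigid provider has none. Hence $F_\ell\le1/M$ for all $\ell$.

**Step 4: From a schedule to a cut.** Suppose that a schedule has $\max_\ell F_\ell\le\gamma/M$. Since $\gamma<M$, rigid aircraft have no delay. Each relay aircraft has delay at most $2\gamma$. The aircraft of a color at depth $j$ have total delay at most $\gamma W_j$.

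Let $X$ contain each colored node whose aircraft is delayed by at least half the length of its window. Then $X$ has at most $2\gamma$ nodes of each color. We show that it is a cut.

Let $x$ be a terminal, and let $t$ be the last slot of its window. Exactly $t+1$ aircraft have nominal time at most $t$, so one of them passes after $t$. This aircraft is neither rigid nor padding. It is not a relay either: a relay's nominal time would precede the window of $x$, making its delay at least $2\gamma+1$.

It is therefore the aircraft of a colored node $u$, say at depth $j$, with nominal time $s$. Its delay is at most $\gamma W_j$, so $s\le t<s+\gamma W_j$. Thus $t$ lies in the segment of $u$. It also lies in the segment of the depth-$j$ node on the path to $x$. Segments at one depth are disjoint, so $u$ is on that path.

Finally, $t$ lies in the second half of the window of $u$. The delay is consequently at least $W_j/2$, and $u\in X$. Hence $X$ is a cut of load at most $2\gamma$, which proves the second assertion. □

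### A.3 Proof of Theorem 1

A *reduction with soundness $\delta$* maps a 3SAT formula of size $m$ to a label cover instance whose value is $1$ if the formula is satisfiable and at most $\delta$ otherwise. We use three known results.

- **(L1)** By the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998), for $0<\delta\le1/2$ there is such a reduction with running time $m^{O(\log(1/\delta))}$ and $\log|\Sigma|=O(\log(1/\delta))$.
- **(L2)** By Moshkovitz and Raz (2010), there is an absolute constant $c_0\ge1$ with the following property. For $(\log m)^{-1/c_0}\le\delta\le1/2$, there is such a reduction with polynomial running time and $\log|\Sigma|\le\delta^{-c_0}$.
- **(L3)** The $r$-fold parallel repetition of $G$ is a label cover instance with $|E|^r$ edges and alphabet $\Sigma^r$. Its value is $1$ if $\operatorname{val}(G)=1$, and is at most $(4\delta)^{r/4}$ if $\operatorname{val}(G)\le\delta$ (Dinur and Steurer 2014, Corollary 1.3).

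Fix $\eta\in(0,1]$. Apply (L2) with $\delta=(\log m)^{-\eta/c_0}$ and then (L3) with $r=\lceil24c_0/\eta\rceil$. For large $m$, this gives a polynomial-time reduction with

$$
\text{soundness }(\log m)^{-5}\qquad\text{and}\qquad\log|\Sigma|=O((\log m)^\eta).\tag{7}
$$

Now take $z=2\gamma$, integers $k,h$ with $k^h>z$, and any reduction with soundness at most $1/(2k^2z^2)$. Propositions 1 and 2 produce a plain instance in time $2^{O(\Xi)}$, with $z\le D\le\log n=O(\Xi)$. Using $\lambda\le1/|\mathcal L|$ and (2),

$$
\begin{aligned}
\text{satisfiable}\quad&\Longrightarrow\quad Q^*\le\frac{\lambda|\mathcal L|+1-\lambda}M\le\frac2M,\\
\text{unsatisfiable}\quad&\Longrightarrow\quad Q^*>\frac\gamma M.
\end{aligned}
$$

An approximation within $\gamma/2$ therefore decides satisfiability. It remains to choose the parameters.

*Part (i).* We may assume that $\varepsilon<1$ is rational and that $m$ is large. Use (7) with $\eta=\varepsilon/8$, and set

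$$
\gamma=\lceil(\log m)^{1-\varepsilon/2}\rceil,\qquad k=\lceil(\log m)^\eta\rceil,\qquad h=\lceil1/\eta\rceil.
$$

Then $k^h\ge\log m>z$ and $(\log m)^{-5}\le1/(2k^2z^2)$. Moreover,

$$
\Xi=O\big(\log m+(\log m)^{1-\varepsilon/4}\log\log m\big)=O(\log m).
$$

The whole reduction is polynomial, and $\gamma/2\ge(\log n)^{1-\varepsilon}$ for large $m$.

*Part (ii).* Set $\gamma=\lceil\log m\rceil$, $k=2$, and $h=\lceil\log(z+1)\rceil$. Use (L1) with $\delta=1/(8z^2)$. Then $\log|E|=O(\log m\log\log m)$ and $\log|\Sigma|=O(\log\log m)$, so

$$
\Xi=O\big(\log m\,(\log\log m)^3\big).
$$

For an absolute constant $C$, we thus have $\log m\le\log n\le C\log m\,(\log\log m)^3$. It follows that

$$
\frac{\log n}{(\log\log n)^3}\le C\log m\le C\gamma.
$$

With $c=1/(2C)$, a polynomial-time approximation within $c\log n/(\log\log n)^3$ would decide 3SAT in time $m^{O((\log\log m)^3)}$. □

### A.4 Proof of Proposition 3

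*Part (i).* In both cases, $Q=\sum_\ell F_\ell$. The formulation of Section 2.2 is then a minimum-cost transportation problem.

*Part (ii).* Given positive integers $p_1,\dots,p_{3q}$ with sum $qP$, it is strongly NP-complete to decide whether they split into $q$ groups of sum $P$ (Garey and Johnson 1979).

Put $t_1=1$ and $t_{j+1}=t_j+p_j+1$. Create $q$ providers, each owning one aircraft with nominal time $t_j$ for every $j\in[3q]$. Set the capacity to $q-1$ at $t_j$, to $1$ at $t_j+p_j$, and to zero elsewhere. Use unit delay costs, zero fixed costs, and $\bar L=\bar R_i=T=t_{3q}+p_{3q}$.

For each $j$, some aircraft with nominal time $t_j$ is delayed by at least $p_j$. Hence

$$
3q\,Q\ge\lambda qP+(1-\lambda)P.
$$

Since $\lambda<1$, equality forces every provider's total delay to be at most $P$. Assigning each $p_j$ to the owner of such an aircraft then gives the required split. Conversely, given a split, delay for each $j$ only the aircraft of the provider receiving $p_j$, by exactly $p_j$. This attains equality.

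*Part (iii).* Yu et al. (2004) prove that the following problem is strongly NP-complete. Given nonnegative integer lags $l_1,\dots,l_q$ and a bound $y$, decide whether there are distinct slots $s_1,\dots,s_q\in[y]$ and distinct slots $s'_1,\dots,s'_q\in[y]$ with $s'_j\ge s_j+1+l_j$ for all $j$. We may assume that $l_j+2\le y$ for all $j$ and that $\varepsilon<1$.

Create $q$ *original* aircraft with nominal times $1$ and $l_j+2$ at the two bottleneck points. Let $N=(3qy)^{\lceil1/\varepsilon\rceil}$. Add $N$ *stream* aircraft, the $i$th with nominal times $y+i-1$ and $y+i$. Set $\bar L=\bar R_i=T=2y+N+q$. The instance is feasible: the stream can fly on time, while original aircraft $j$ uses slots $y+N+j$ and $2y+N+j$.

In a yes-instance, the original aircraft use the slots $s_j\le y-1$ and $s'_j\le y$, and the stream flies on time. The total delay is at most $qy$.

In a no-instance, some original aircraft passes the second point after time $y$. For each $i\in[N]$, this aircraft and the first $i$ stream aircraft need $i+1$ distinct slots after $y$ at that point. One of them therefore passes after $y+i$, although its nominal time there is at most $y+i$. Each $i$ thus accounts for a separate unit of delay, and the total delay is at least $N$.

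Since $n=q+N\le2N$ and $N^\varepsilon\ge3qy$, we have $N>qy\,n^{1-\varepsilon}$. An approximation within $n^{1-\varepsilon}$ would distinguish the two cases. □
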